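\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\F}{\mathbb{F}_q}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sS}{\mathsf{S}}
\allowdisplaybreaks

\title{Secure Aggregation with an Oblivious Server\\ and Non-Uniform Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In secure aggregation with an oblivious server, $K$ users obtain the sum of their inputs through a server that must remain ignorant of the inputs. For uniform inputs, Sun showed that the optimal key size per user is $2$ symbols per input symbol, and that dropouts raise it to $K$. We remove the uniformity assumption. Our inputs are independent and memoryless, with arbitrary known distributions over a finite field, and error and leakage must vanish as the inputs grow long. With dropouts, we find the optimal rate region exactly. Without dropouts, we find it to within one symbol in the individual key rates for every $K$, and exactly when the uploads are minimal. Upload size and key size now conflict: over a prime field, if no input is uniform, then compressing every upload to the entropy of its input forces each user to hold a key as large as the entropy of all $K$ inputs. For a common non-uniform distribution with full support and large $K$, we determine the least individual key rate up to an error exponentially small in $K$ at each fixed upload rate strictly between the input entropy and $1$, and exactly when the upload is unconstrained.
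\end{abstract}

\section{Introduction}
Secure aggregation \cite{Bonawitz,ZS_drop,ZS_sum} lets the participants in federated learning add their updates without disclosing them individually. When the updates are far from uniform, the sum itself can tell the server a great deal. For this reason, Sun \cite{Sun} proposed that the server be oblivious. Each of $K$ users uploads one message, computed from its input and a key, and the server sends one reply to each user. The users then learn the sum and the server learns nothing. Per input symbol, the optimal sizes of an upload, a reply, an individual key and the total key were shown to be $(1,1,2,K)$. If users may drop out, they are $(1,1,K,K)$. In both cases a single scheme minimizes all four.

The model is thus motivated by non-uniform inputs, but its limits are known for uniform ones, and \cite{Sun} points out that its converse depends on uniformity. Non-uniform inputs are compressible, so one might expect all four costs to shrink with the input entropy. We show that this is true, in a suitable form, with dropouts, and false without them.

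As an example, take $K=100$ users, no dropouts, and i.i.d.\ Bernoulli$(0.1)$ input bits, whose entropy is about $0.469$. If each user uploads $1$ bit per input bit, a key of $2$ bits is enough. If the upload is limited to $0.68$ bits, the optimal key size lies between $21.5$ and $22.6$ bits. If the upload is compressed all the way to the entropy, the optimal key size is $100$ times the entropy, about $46.9$ bits. Each user must then store as much as the entire system does.

Our main contribution is to determine this tradeoff for arbitrary input distributions, to within one key symbol (Theorem \ref{thm:main}). We close the gap at the least upload rate (Theorem \ref{thm:min}). For many users with a common non-uniform distribution of full support, we make the gap exponentially small and also find the least key rate exactly (Theorem \ref{thm:large}). With dropouts, we find the whole region (Theorem \ref{thm:drop}). For uniform inputs, Theorems \ref{thm:min} and \ref{thm:drop} give the two regions of \cite{Sun}, with converses that now tolerate vanishing error and leakage.

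Recent work on secure aggregation has treated individual key rates for linear functions \cite{YuanSun,HuUlukus}, networks without a server \cite{DSA,DSA_drop}, bounded leakage \cite{Chou} and interaction \cite{Sun_int}. We are not aware of earlier limits for an oblivious server with compressible inputs. Input statistics have been exploited in other secure computation models \cite{LeeAbbe,DDMP,DPP}. The closest is the work of Data, Dey, Mishra and Prabhakaran \cite{DDMP}. They show that a K\"orner--Marton linear code \cite{KM} followed by a one-time pad is optimal for the three-party sum of a doubly symmetric binary source, and no tradeoff arises there. Their construction gives one end of our tradeoff, but for many users with a common full-support distribution it compresses almost nothing.

Our other schemes build on the permutation cipher of Kang and Liu \cite{KangLiu}, which allows a single source to be compressed after encryption. We share one permutation among all users and combine it with non-uniform additive noise. Our converse reduces the problem to a conditional entropy bound of the kind studied by Wyner and Ziv \cite{WZ} and by Witsenhausen and Wyner \cite{WW}.

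\section{Problem Statement}
\subsection{Oblivious Server with Non-Uniform Inputs}\label{sec:model}
There are $K\ge2$ users, indexed by $[K]=\{1,\dots,K\}$. The input $W_k=(W_k(1),\dots,W_k(L))$ of User $k$ has i.i.d.\ entries with a known distribution $P_k$ on $\F$. Different inputs are independent. Logarithms are to base $q$, and $*$ denotes convolution. For $\mathcal A\subseteq[K]$, put
\[
S_{\mathcal A}=\sum_{j\in\mathcal A}W_j,\qquad H_{\mathcal A}=\frac1L H(S_{\mathcal A}),\qquad H_k=H(P_k).
\]
We abbreviate $S_{[K]\setminus\{k\}}$ and $H_{[K]\setminus\{k\}}$ to $S_{-k}$ and $H_{-k}$.

The protocol has the same form as in \cite{Sun}. A source key $Z_\Sigma$, independent of the inputs, determines the individual keys $Z_1,\dots,Z_K$. User $k$ uploads a function $X_k$ of $(W_k,Z_k)$. We write $W$ and $X$ for the tuples of all inputs and all uploads, and $W_{-k}$ and $X_{-k}$ for these tuples with entry $k$ removed. The server returns a function $Y_k$ of $X$ to User $k$, who forms an estimate $\hat S_k$ from $(Y_k,W_k,Z_k)$. As $L\to\infty$, we require for all $k$ that
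\begin{align}
\text{[Correctness]}\quad&\Pr(\hat S_k\ne S_{[K]})\to0,\label{corr}\\
\text{[Server Security]}\quad&I(W;X)\to0,\label{sec_s}\\
\text{[User Security]}\quad&I(W;Y_k\mid S_{[K]},W_k,Z_k)\to0.\label{sec_u}
\end{align}
The leakage is not normalized by $L$. In \cite{Sun} these three quantities are exactly zero. Those exact constraints depend on the input distributions only through their supports (cf.\ \cite{DDMP}), so they permit no compression of full-support inputs.

The variables $X_k,Y_k,Z_k,Z_\Sigma$ consist of $L_{X_k},L_{Y_k},L_{Z_k},L_{Z_\Sigma}$ symbols of $\F$. A tuple $\big((R_{X_k},R_{Y_k},R_{Z_k})_{k\in[K]},R_{Z_\Sigma}\big)$ is \emph{achievable} if there are schemes, one for each $L$, that satisfy (\ref{corr})--(\ref{sec_u}) and in which each length divided by $L$ has limit superior at most the corresponding rate. The achievable tuples form the optimal rate region $\cR^*$. It is closed, by a diagonal argument, and convex, by concatenating independent schemes.

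\subsection{Non-Uniform Inputs and User Dropouts}\label{sec:drop}
Now only the users in an arbitrary nonempty set $\cU\subseteq[K]$ survive the upload phase. The server announces $\cU$ and sends to each $k\in\cU$ a function $Y_k^{\cU}$ of $(X_j)_{j\in\cU}$, with rate $R_{Y_k^\cU}$. Conditions (\ref{corr}) and (\ref{sec_u}) must hold for all $\cU$ and $k\in\cU$, with $S_\cU$ and $Y_k^\cU$ in place of $S_{[K]}$ and $Y_k$. Condition (\ref{sec_s}) still covers all $K$ uploads. Section \ref{sec:model} is the case in which only $\cU=[K]$ is allowed.

\section{Results}
The tradeoff is governed by one function per user. For $r\ge H_k$, let
\begin{equation}\label{psi}
\psi_k(r)=\min\big\{I(\sW;\sW+\sN\mid U):\ H(\sW+\sN\mid U)\le r\big\},
\end{equation}
where $\sW\sim P_k$ is independent of $(U,\sN)$, the variable $U$ is finite, and $\sN\in\F$. The possible pairs of entropy and mutual information in (\ref{psi}) form the convex hull of the compact set
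\[
\big\{\big(H(P_k*\nu),\ H(P_k*\nu)-H(\nu)\big):\ \nu\text{ a distribution on }\F\big\}.
\]
Hence the minimum exists, and $\psi_k$ is convex, non-increasing and continuous, with $\psi_k(1)=0$.

For $q=2$ and Bernoulli$(p)$ inputs with $0<p<1/2$, there is a closed form. Let $h_2$ be the binary entropy function and $p*a=p(1-a)+a(1-p)$. Mrs.\ Gerber's lemma \cite{WZ} states that $H(\sN|U)=h_2(a)$ implies $H(\sW+\sN|U)\ge h_2(p*a)$. On $[0,1/2]$, the function $h_2(p*a)$ increases and $h_2(p*a)-h_2(a)$ decreases. Therefore
\begin{equation}\label{binary}
\psi_k\big(h_2(p*a)\big)=h_2(p*a)-h_2(a),\qquad 0\le a\le1/2.
\end{equation}

For $\mathbf r\in\prod_k[H_k,1]$ and $\Delta\ge0$, let $\cR(\mathbf r,\Delta)$ be the set of tuples such that, for all $k$,
\[
R_{X_k}\ge r_k,\qquad R_{Y_k}\ge H_{-k},\qquad R_{Z_k}\ge r_k+\sum_{j\ne k}\psi_j(r_j)+\Delta,\qquad R_{Z_\Sigma}\ge\sum_j r_j.
\]

\begin{theorem}\label{thm:main}
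Without dropouts, for every $K\ge2$ and all $P_1,\dots,P_K$,
\[
\bigcup_{\mathbf r}\cR(\mathbf r,1)\ \subseteq\ \cR^*\ \subseteq\ \bigcup_{\mathbf r}\cR(\mathbf r,0).
\]
\end{theorem}

To see why every other user contributes to the key of User $k$, imagine that User $k$ is shown all uploads except $X_j$. The sum then looks like $W_j$ plus independent noise, namely the remaining uncertainty about the other inputs. The upload $X_j$ must resolve the sum. If $X_j$ is short, the noise must be weak, and so the sum reveals much about $W_j$. The uploads alone reveal nothing, so $Z_k$ must pay for this information, and the payments for different $j$ add up. The proof is in Section \ref{pf:main}.

At the least upload rate the answer is exact. It depends on the additive subgroups
\[
G_k=\{g\in\F:\ P_k(x+g)=P_k(x)\text{ for all }x\}.
\]

\begin{theorem}\label{thm:min}
Without dropouts, consider a tuple with $\min\{R_{X_k},1\}\le H_k$ for all $k$, or with $R_{Z_\Sigma}\le\sum_jH_j$. It is achievable if and only if, for all $k$, we have $R_{X_k}\ge H_k$, $R_{Y_k}\ge H_{-k}$, $R_{Z_\Sigma}\ge\sum_jH_j$ and
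\begin{equation}\label{minkey}
R_{Z_k}\ \ge\ \sum_{j\in[K]}H_j-\sum_{j\ne k}\log|G_j|+\log\Big|\sum_{j\ne k}G_j\Big|.
\end{equation}
\end{theorem}

For uniform inputs the hypothesis holds for every tuple, $G_j=\F$, and (\ref{minkey}) reads $R_{Z_k}\ge K-(K-1)+1=2$, as in \cite[Theorem 1]{Sun}. If $q$ is prime and no input is uniform, every $G_j$ is trivial and (\ref{minkey}) reads $R_{Z_k}\ge\sum_jH_j$. This tends to $K$, rather than $2$, as the inputs approach uniformity. The proof is in Section \ref{pf:min}.

We next show that, for many users, the extra symbol in the inner bound of Theorem \ref{thm:main} is needed. Let $R_Z^*(\rho)$ be the infimum of $\max_kR_{Z_k}$ over the tuples in $\cR^*$ with $\max_kR_{X_k}\le\rho$.

\begin{theorem}\label{thm:large}
Without dropouts, let all inputs have the same non-uniform distribution $P$ with full support, and write $\psi$ for $\psi_k$.
\begin{enumerate}
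\item[(a)] For each $\rho\in(H(P),1)$ there are $c>0$ and $K_0$, depending only on $P$ and $\rho$, such that for $K\ge K_0$,
\[
\rho+(K-1)\psi(\rho)+1-e^{-cK}\ \le\ R_Z^*(\rho)\ \le\ \rho+(K-1)\psi(\rho)+1.
\]
\item[(b)] There is $K_1$, depending only on $P$, such that $R_Z^*(\infty)=2h$ for $K\ge K_1$. Here $h=H(P^{*(K-1)})$ is the entropy of a sum of $K-1$ independent input symbols.
\end{enumerate}
\end{theorem}

Part (b) can fail for small $K$. For $K=3$ and Bernoulli$(0.01)$ inputs, Theorem \ref{thm:min} achieves the key rate $3h_2(0.01)<0.25$, while $2h>0.28$. The proof of Theorem \ref{thm:large} is in Section \ref{pf:large}.

With dropouts the tradeoff disappears.

\begin{theorem}\label{thm:drop}
With dropouts as in Section \ref{sec:drop}, for every $K\ge2$ and all $P_1,\dots,P_K$, a tuple is achievable if and only if, for all $k$ and all $\cU\ni k$,
\[
R_{X_k}\ge H_k,\qquad R_{Y_k^\cU}\ge H_{\cU\setminus\{k\}},\qquad R_{Z_k}\ge\sum_jH_j,\qquad R_{Z_\Sigma}\ge\sum_jH_j.
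\]
\end{theorem}

Thus the server can turn fully compressed inputs into fully compressed sums while learning about neither. Comparison with Theorem \ref{thm:min} shows that, when all $G_j$ are trivial and uploads are minimal, dropouts cost no additional key. The proof is in Section \ref{pf:drop}.

\section{Proof of Theorem \ref{thm:main}}\label{pf:main}
\subsection{Converse}\label{sec:conv}
The two lemmas below hold with or without dropouts and serve all four theorems. Fix an achievable tuple and a sequence of schemes for it. By (\ref{corr}), (\ref{sec_s}) and Fano's inequality, there is $\delta=\delta(L)\to0$ such that, for every allowed $\cU$ and $k\in\cU$,
\begin{equation}\label{delta}
I(W;X)\le L\delta,\qquad H(S_{\cU\setminus\{k\}}\mid Y_k^\cU,W_k,Z_k)\le L\delta.
\end{equation}
Define
\[
T_k=(X,W_k,Z_k),\qquad r_k=\min\{1,\ H(X_k\mid X_{-k})/L\}.
\]
Since $X$ determines every reply,
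\begin{equation}\label{fano}
H(S_{\cU\setminus\{k\}}\mid T_k)\le L\delta.
\end{equation}
We restrict $L$ to a subsequence along which each $r_k$ has a limit $r_k^*$.

\begin{lemma}\label{lem:basic}
For every $k$ and every allowed $\cU\ni k$,
\begin{gather}
R_{X_k}\ge r_k^*,\qquad R_{Y_k^\cU}\ge H_{\cU\setminus\{k\}},\qquad R_{Z_\Sigma}\ge\sum_jr_j^*,\label{easy}\\
L_{Z_k}\ge Lr_k+I(W_{-k};T_k)-L\delta.\label{key}
\end{gather}
\end{lemma}

\begin{proof}
The bounds (\ref{easy}) follow from $L_{X_k}\ge H(X_k)\ge Lr_k$ and
\begin{align*}
H(Y_k^\cU)&\ge I(S_{\cU\setminus\{k\}};Y_k^\cU\mid W_k,Z_k)\overset{(\ref{delta})}{\ge}LH_{\cU\setminus\{k\}}-L\delta,\\
H(Z_\Sigma)&\ge H(X\mid W)\overset{(\ref{delta})}{\ge}H(X)-L\delta\ge\sum_jH(X_j\mid X_{-j})-L\delta.
\end{align*}
For the individual key,
\begin{align*}
L_{Z_k}&\ge I(Z_k;X\mid W)=H(X\mid W)-H(X\mid W,Z_k)\\
&\overset{(\ref{delta})}{\ge}H(X)-L\delta-H(X\mid W_k,Z_k)+I(W_{-k};X\mid W_k,Z_k)\\
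&\ge H(X)-H(X_{-k})+I(W_{-k};T_k)-L\delta.
\end{align*}
The last step holds because $(W_k,Z_k)$ determines $X_k$ and is independent of $W_{-k}$.
\end{proof}

We now reduce $I(W_{-k};T_k)$ to a single letter.

\begin{lemma}\label{lem:single}
Fix $k$ and $L$. There are finite random variables $\sW=(\sW_j)_{j\ne k}$, $(U_j)_{j\ne k}$ and $V$ such that, with $\sS=\sum_{j\ne k}\sW_j$ and $\sN_j=\sS-\sW_j$:
\begin{enumerate}
\item[(i)] the $\sW_j\sim P_j$ are independent, and each $\sW_j$ is independent of $(U_j,\sN_j)$;
\item[(ii)] $\sS$ and all the $U_j$ are functions of $V$;
\item[(iii)] $H_j\le H(\sS\mid U_j)\le r_j+\delta$ for all $j\ne k$;
\item[(iv)] $L_{Z_k}/L\ge r_k+I(\sW;V)-2\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\tau$ be uniform on $[L]$ and independent of everything else. Put $F_t=(W_j(s))_{j\ne k,\,s<t}$ and $E_j=(X_{-j},W_k,Z_k)$, and set
\[
\sW_j=W_j(\tau),\qquad U_j=(\tau,F_\tau,E_j),\qquad V=(\tau,F_\tau,T_k,\sS).
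\]
Property (ii) is immediate. Given $\tau=t$, the pair $(U_j,\sN_j)$ is a function of the keys and of input symbols other than $W_j(t)$. This gives (i), and hence $H(\sS|U_j)\ge H(\sS|U_j,\sN_j)=H_j$.

Next, $F_t$ determines the first $t-1$ symbols of $S_{-k}$, and $(X_j,E_j)$ is equivalent to $T_k$. So
\begin{align*}
L\,H(\sS\mid U_j)&=\sum_tH(S_{-k}(t)\mid F_t,E_j)\le H(S_{-k}\mid E_j)\\
&\le H(X_j\mid E_j)+H(S_{-k}\mid T_k)\overset{(\ref{fano})}{\le}H(X_j\mid X_{-j})+L\delta.
\end{align*}
Together with $H(\sS|U_j)\le1$, this proves (iii). Finally, $W_{-k}(t)$ is independent of $F_t$, so
\begin{align*}
L\,I(\sW;V)&\le\sum_t\big[I(W_{-k}(t);T_k\mid F_t)+H(S_{-k}(t)\mid F_t,T_k)\big]\\
&\le I(W_{-k};T_k)+H(S_{-k}\mid T_k).
\end{align*}
Now (\ref{fano}) and (\ref{key}) give (iv).
\end{proof}

By (iii), applied with any $k\ne j$, we have $r_j^*\in[H_j,1]$. By (i)--(iii) and (\ref{psi}),
\[
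I(\sW;V)\ge\sum_{j\ne k}I(\sW_j;V)\ge\sum_{j\ne k}I(\sW_j;\sW_j+\sN_j\mid U_j)\ge\sum_{j\ne k}\psi_j(r_j+\delta).
\]
Substitute this in (iv) and let $L\to\infty$. With (\ref{easy}), the tuple lies in $\cR(\mathbf r^*,0)$.

\medskip
{\it Remark:} All our converses use security only through (\ref{delta}). They remain valid if the server may learn $o(L)$ symbols and user security is dropped.

\subsection{Achievability}\label{sec:ach}
Fix distributions $\nu_1,\dots,\nu_K$ on $\F$. Let $N_j\in\F^L$ have i.i.d.\ entries with law $\nu_j$, independently across $j$ and of the inputs. Let $B$ be the $K\times L$ array with rows $W_j+N_j$. Its leakage per column is
\[
I_0=\frac1LI(W;B)=\sum_j\big[H(P_j*\nu_j)-H(\nu_j)\big].
\]
We remove this leakage by a secret permutation of the columns, which commutes with addition of rows and keeps the rows compressible.

As in \cite{KangLiu}, a permutation does not hide how often each symbol occurs. We hide these counts by appending a random number of dummy columns, a device familiar from shuffled differential privacy \cite{BalcerCheu}. The number of permutations is controlled by the standard soft covering calculation \cite{HouKramer}.

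\begin{lemma}\label{lem:perm}
Fix $\epsilon>0$ and let $M=q^{\lceil L(I_0+3\epsilon)\rceil}$. There are $\ell=o(L)$, a random $K\times\ell$ array $C$, and permutations $\sigma_1,\dots,\sigma_M$ of $L+\ell$ columns with the following property. If $J$ is uniform on $[M]$ and $J$, $C$, $(W,B)$ are independent, then $O=\sigma_J(B,C)$ satisfies $I(W;O)\to0$.
\end{lemma}

\begin{proof}
Let $d=q^K$, $b=\lceil L^{3/4}\rceil$ and $\ell=db$. For each nonzero $x\in\F^K$, draw $c_x$ uniformly and independently from $[b]$. The array $C$ lists $c_x$ copies of each such $x$ in a fixed order and is completed with zero columns. Let $t_x$ count the columns of $B$ equal to $x$, and write $\mathbf t=(t_x)_{x\ne0}$ and $\mathbf c=(c_x)_{x\ne0}$.

Draw the list $\cL=(\sigma_1,\dots,\sigma_M)$ uniformly and independently of everything else. Then
\begin{equation}\label{split}
I(W;O\mid\cL)\le I(W,\cL;O)\le I(W;O)+I(\cL;O\mid W,C).
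\end{equation}
It suffices to show that both terms on the right vanish, since some fixed list does at least as well as the average.

\emph{First term.} When $\cL$ is not given, $O$ is uniform among the arrays with column counts $\mathbf t+\mathbf c$. Thus
\[
I(W;O)\le I(\mathbf t;\mathbf t+\mathbf c)\le\sum_{x\ne0}\big[H(t_x+c_x)-\log b\big].
\]
By Hoeffding's inequality, $|t_x-\E t_x|\le L^{2/3}$ except with probability at most $2\exp(-2L^{1/3})$. Since $t_x+c_x\le L+b$ always,
\[
H(t_x+c_x)\le\log(b+2L^{2/3}+1)+o(1)=\log b+o(1).
\]

\emph{Second term.} Given $(W,C)$, let $p_\sigma$ be the law of $\sigma(B,C)$, and let $\bar p$ be its average over all permutations $\sigma$. Given $(W,C,J,\sigma_J,O)$, the other $M-1$ permutations are still uniform. Jensen's inequality therefore gives
\[
I(\cL;O\mid W,C)=\E\log\frac{\sum_ip_{\sigma_i}(O)}{M\bar p(O)}\le\E\log\Big(1+\frac\Lambda M\Big),\qquad\Lambda=\frac{p_{\sigma_J}(O)}{\bar p(O)}.
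\]
Let $n(\cdot)$ count the distinct column rearrangements of an array, and let $p(\cdot)$ denote probability mass functions. Then
\[
\Lambda=\frac{p(B|W)\,n(O)}{p(\mathbf t|W)}\le n(O)\le d^{L+\ell}.
\]
Comparing multinomial coefficients gives $n(O)\le(L+\ell)^\ell n(B)=q^{o(L)}n(B)$. All rearrangements of $B$ are equally likely, so $n(B)\le1/p(B)$.

By Hoeffding's inequality, $p(B|W)/p(B)\le q^{L(I_0+\epsilon)}$ except with exponentially small probability. Also $p(\mathbf t|W)\ge q^{-L\epsilon}$ except with probability at most $(L+1)^dq^{-L\epsilon}$. Hence $\Lambda/M\le q^{-L\epsilon+o(L)}$ outside an event of exponentially small probability, and on that event $\log(1+\Lambda/M)=O(L)$. So the second term of (\ref{split}) vanishes too.
\end{proof}

\begin{lemma}\label{lem:scheme}
Let $\bar\nu_k$ be the convolution of the $\nu_j$ with $j\ne k$. Without dropouts, the following rates are achievable:
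\begin{gather*}
R_{X_k}=H(P_k*\nu_k),\qquad R_{Y_k}=H_{-k},\qquad R_{Z_\Sigma}=\sum_jH(P_j*\nu_j),\\
R_{Z_k}=H(P_k*\nu_k)+\sum_{j\ne k}\big[H(P_j*\nu_j)-H(\nu_j)\big]+H(\bar\nu_k).
\end{gather*}
\end{lemma}

\begin{proof}
Fix $\epsilon>0$. For sequences of length $L$ or $L+\ell$, let $\mathcal T(a)$ be the set of those with empirical entropy at most $a+\epsilon$. Counting types gives $|\mathcal T(a)|\le q^{L(a+2\epsilon)}$ for large $L$. An i.i.d.\ sequence of length $L$ and entropy $a$ per symbol lies in $\mathcal T(a)$ except with exponentially small probability. This stays true after appending any $\ell$ symbols and permuting. To \emph{compress} such a sequence, we replace it by its index in $\mathcal T(a)$, or by a fixed index if it is not in that set.

\emph{Keys and messages.} Take $J$, $C$ and the permutations from Lemma \ref{lem:perm}. Let $C_k$ be row $k$ of $C$, and put $\bar N_k=\sum_{j\ne k}N_j$ and $\bar C_k=\sum_{j\ne k}C_j$. Set
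\[
Z_\Sigma=(J,C,N_1,\dots,N_K),\qquad Z_k=(J,C,N_k,\bar N_k),
\]
where all noise sequences are stored compressed and $Z_k$ is computed from $Z_\Sigma$. User $k$ uploads the compression of $O_k=\sigma_J(W_k+N_k,C_k)$, which is row $k$ of $O$. The server decompresses the uploads and sends
\[
Y_k=\mathbf A_k\sum_{j\ne k}O_j,
\]
where $\mathbf A_k$ is a fixed matrix with $\lceil L(H_{-k}+3\epsilon)\rceil$ rows. The rate of $(J,C)$ tends to $I_0+3\epsilon$, so all rates are within $O(\epsilon)$ of those claimed.

Let $\mathcal G$ be the event that every compression is lossless. Its complement has exponentially small probability. On $\mathcal G$,
\begin{equation}\label{reply}
Y_k=\mathbf A_k\sigma_J(S_{-k},0)+\mathbf A_k\sigma_J(\bar N_k,\bar C_k).
\end{equation}

\emph{Correctness.} User $k$ removes the second term of (\ref{reply}) and looks for a preimage in $\mathcal T(H_{-k})$. With probability tending to $1$, this set contains $\sigma_J(S_{-k},0)$. For a uniformly random $\mathbf A_k$, another member of the set has the same image with probability at most $q^{-L\epsilon}$. So some fixed $\mathbf A_k$ has vanishing error. The user then undoes $\sigma_J$ and adds $W_k$.

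\emph{Security.} Let $O$ be the array of Lemma \ref{lem:perm}, formed from the uncompressed noise. On $\mathcal G$, the tuple $X$ is a fixed function of $O$, and by (\ref{reply}) the reply $Y_k$ is a fixed function of $(S_{[K]},W_k,Z_k)$. Both $X$ and $Y_k$ have $O(L)$ symbols. Fano's inequality therefore gives $H(X|O)\to0$ and $H(Y_k|S_{[K]},W_k,Z_k)\to0$. The second limit implies (\ref{sec_u}). The first gives $I(W;X)\le I(W;O)+H(X|O)\to0$, which is (\ref{sec_s}).

Letting $\epsilon\to0$ completes the proof.
\end{proof}

Given $\mathbf r$, choose for each $j$ a pair $(U_j,\sN_j)$ attaining $\psi_j(r_j)$, independently across $j$. For each value of $(U_1,\dots,U_K)$, apply Lemma \ref{lem:scheme} with $\nu_j$ the conditional law of $\sN_j$. The average of these tuples is achievable by convexity. Since $H(\bar\nu_k)\le1$, it is coordinatewise at most every tuple in $\cR(\mathbf r,1)$. This proves Theorem \ref{thm:main}.

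\section{Proof of Theorem \ref{thm:min}}\label{pf:min}
\subsection{Converse}
We have $r_j^*\in[H_j,1]$. By (\ref{easy}), either hypothesis forces $r_j^*=H_j$ for all $j$, and only (\ref{minkey}) remains to be shown.

For independent $\sW_j\sim P_j$ and $\sN\sim\nu$, put
\[
f(\nu)=H(P_j*\nu)-H_j=I(\sN;\sW_j+\sN),\qquad g(\nu)=H(\sN\bmod G_j).
\]
If $f(\nu)=0$, the translates of $P_j$ by all points in the support of $\nu$ coincide. That support then lies in one coset of $G_j$, so $g(\nu)=0$. Both functions are continuous and non-negative on a compact set. Hence for each $\epsilon>0$ there is $\lambda$ with $g\le\epsilon+\lambda f$.

Fix $k$ and take the variables of Lemma \ref{lem:single}. Averaging the last inequality over $U_j$ and using (iii) gives
\[
H(\sN_j\bmod G_j\mid U_j)\le\epsilon+\lambda(r_j+\delta-H_j).
\]
Since $\epsilon$ is arbitrary, the left side tends to $0$. Let $\bar\sW_j=\sW_j\bmod G_j$. From $\sW_j=\sS-\sN_j$ and (ii) we get $H(\bar\sW_j|V)\to0$. Therefore
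\[
I(\sW;V)\ge H\big((\bar\sW_j)_{j\ne k},\sS\big)-o(1)=\sum_{j\ne k}\big(H_j-\log|G_j|\big)+\log\Big|\sum_{j\ne k}G_j\Big|-o(1).
\]
For the equality, note that given their cosets the $\sW_j$ are independent and uniform on those cosets, so $\sS$ is uniform on a coset of $\sum_{j\ne k}G_j$. Now (iv) yields (\ref{minkey}).

\subsection{Achievability}
Apply Lemma \ref{lem:scheme} with $\nu_j$ uniform on $G_j$. Then $P_j*\nu_j=P_j$, and $\bar\nu_k$ is uniform on $\sum_{j\ne k}G_j$. All the stated bounds are met with equality.

\section{Proof of Theorem \ref{thm:large}}\label{pf:large}
\subsection{Converse}
Put $n=K-1$ and $p=\min_xP(x)$, so $0<p<1/q$. For a fixed $k$ we use the variables of Lemma \ref{lem:single}, and $j$ ranges over the $n$ indices other than $k$.

\medskip
{\it Proof of the lower bound in (a):} Section \ref{sec:conv} ignored the dependence among the $\sW_j$ given $V$. Since $V$ fixes their sum, this dependence is worth almost one symbol unless many of them have nearly degenerate conditional laws. We show that such laws cost at least as much.

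First, $\psi(\rho)>0$. Indeed, $P$ has full support, so zero mutual information in (\ref{psi}) forces every conditional law of $\sN$ to be translation invariant. These laws are then uniform, and $H(\sW+\sN|U)=1>\rho$. As $\psi(1)=0$, the convex function $\psi$ has a supporting line at $\rho$ with slope $-\mu<0$. Thus, for every distribution $\nu$,
\[
\phi(\nu):=H(P*\nu)-H(\nu)-\psi(\rho)+\mu\big(H(P*\nu)-\rho\big)\ge0.
\]

Suppose that $\nu$ has a zero entry, and mix it with the uniform law with a small weight $t$. Then $H(\nu)$ increases by at least $(t/q)\log(1/t)-O(t)$. All entries of $P*\nu$ are at least $p$, so $H(P*\nu)$ changes by $O(t)$. The mixture has strictly smaller $\phi$, and hence $\phi(\nu)>0$. By compactness there are $\beta>0$ and $\gamma\in(0,1)$ such that
\begin{equation}\label{boundary}
\min_x\nu(x)<\gamma\quad\Longrightarrow\quad\phi(\nu)\ge\beta.
\end{equation}
Let $\alpha=p\gamma/2$. By Pinsker's inequality, after decreasing $\beta$ we also have $D(Q\|Q')\ge\beta$ whenever two distributions $Q,Q'$ differ by at least $\alpha$ in some entry. All these constants depend only on $P$ and $\rho$.

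Let $Q$ be the conditional law of $\sW$ given $V$, with marginals $Q_j$. Let $\nu_j$ be the law of $\sN_j$ given $U_j$, and let $Q_j'$ be the law of $\sW_j$ given $(\sS,U_j)$. All are functions of $V$. By (i) and (ii),
\begin{align*}
I(\sW;V)&=\sum_jI(\sW_j;V)+\E D\Big(Q\,\Big\|\prod_jQ_j\Big),\\
I(\sW_j;V)&=I(\sW_j;\sS\mid U_j)+I(\sW_j;V\mid\sS,U_j)\\
&=\psi(\rho)+\mu\big(\rho-H(\sS|U_j)\big)+\E\phi(\nu_j)+\E D(Q_j\|Q_j').
\end{align*}
With (iii), this gives
\begin{equation}\label{Gamma}
I(\sW;V)\ge n\psi(\rho)+\mu\sum_j(\rho-r_j-\delta)+\E\Gamma,
\end{equation}
where
\[
\Gamma=\sum_j\big[\phi(\nu_j)+D(Q_j\|Q_j')\big]+D\Big(Q\,\Big\|\prod_jQ_j\Big).
\]

Every term of $\Gamma$ is non-negative. Fix a value of $V$, and call $j$ \emph{bad} if $\min_xQ_j(x)<\alpha$. Each bad $j$ contributes at least $\beta$ to $\Gamma$. This follows from (\ref{boundary}) if $\min_x\nu_j(x)<\gamma$. Otherwise
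\[
Q_j'(x)=\frac{P(x)\,\nu_j(\sS-x)}{(P*\nu_j)(\sS)}\ge p\gamma=2\alpha\quad\text{for all }x,
\]
so $D(Q_j\|Q_j')\ge\beta$. Thus, if $n\ge2/\beta$ and at least $n/2$ indices are bad, then $\Gamma\ge1$.

If fewer than $n/2$ indices are bad, at least $n/2$ of the $Q_j$ are mixtures that give weight $q\alpha$ to the uniform law. Under $\prod_jQ_j$, the coordinates then sum to any given value with probability at most $1/q+(1-q\alpha)^{n/2}$. Under $Q$, their sum is constant. By data processing,
\[
\Gamma\ge D\Big(Q\,\Big\|\prod_jQ_j\Big)\ge1-\epsilon_n,\qquad\epsilon_n=\log\big(1+q(1-q\alpha)^{n/2}\big).
\]

So $\E\Gamma\ge1-\epsilon_n$ for $n\ge2/\beta$. Insert (\ref{Gamma}) in (iv), average over $k$, and let $L\to\infty$. With $\bar r=\frac1K\sum_kr_k^*$, we obtain
\[
\max_kR_{Z_k}\ge\rho+n\psi(\rho)+1-\epsilon_n+(n\mu-1)(\rho-\bar r).
\]
By (\ref{easy}), $\bar r\le\rho$, so the last term is non-negative for $n\ge1/\mu$. Since $\epsilon_n$ decays exponentially, the bound follows.

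\medskip
{\it Proof of the lower bound in (b):} We need superadditivity of mutual information for nearly independent variables. The proof is a perturbation argument in the spirit of Holley and Stroock \cite{HS}. Subscripts indicate the input law.

\begin{lemma}\label{lem:near}
Let $\pi$ be a product law with full support for a finite tuple $A=(A_1,\dots,A_m)$, and let $V$ be the output of a fixed channel with input $A$. Let $\epsilon=1/(12m)$. If a law $\pi'$ satisfies $(1-\epsilon)\pi\le\pi'\le(1+\epsilon)\pi$, then
\[
\sum_{i=1}^mI_{\pi'}(A_i;V)\le2I_{\pi'}(A;V).
\]
\end{lemma}

\begin{proof}
For a fixed channel, mutual information is non-negative and concave in the input law. Hence, for input laws $\lambda,\lambda'$ and $\kappa\ge1$,
\begin{equation}\label{dom}
\lambda\le\kappa\lambda'\quad\Longrightarrow\quad I_\lambda\le\kappa I_{\lambda'}.
\end{equation}
Fix $i$ and define $\hat\pi(a)=\pi_i(a_i)\,\pi'(a\mid a_i)$, where $\pi_i$ is the $i$th marginal of $\pi$. The ratio $\hat\pi/\pi$ lies in $[1-3\epsilon,1+3\epsilon]$. So $\hat\pi=(1-3\epsilon)\pi+3\epsilon\lambda$ for a law $\lambda\le2\pi$ whose $i$th marginal is $\pi_i$.

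The laws $\pi'$ and $\hat\pi$ induce the same channel from $A_i$ to $V$. We use (\ref{dom}), then convexity in that channel, then (\ref{dom}) again:
\begin{align*}
I_{\pi'}(A_i;V)&\le(1+\epsilon)I_{\hat\pi}(A_i;V)\\
&\le(1+\epsilon)\big[I_\pi(A_i;V)+3\epsilon I_\lambda(A_i;V)\big]\\
&\le(1+\epsilon)\big[I_\pi(A_i;V)+6\epsilon I_\pi(A;V)\big].
\end{align*}
Independence under $\pi$ gives $\sum_iI_\pi(A_i;V)\le I_\pi(A;V)$, and (\ref{dom}) gives $I_\pi(A;V)\le I_{\pi'}(A;V)/(1-\epsilon)$. Summing over $i$ proves the lemma, because $(1+\epsilon)(1+6m\epsilon)/(1-\epsilon)\le\frac{13}{11}\cdot\frac32<2$.
\end{proof}

The law $P$ is a mixture that gives weight $qp$ to the uniform law. By (i), convexity and data processing, $I(\sS;U_j)\le(1-qp)I(\sN_j;U_j)$. Put $\theta=qp/(1-qp)$. Since $U_j-\sN_j-\sS$ is a Markov chain,
\begin{equation}\label{sdpi}
I(\sW_j;V\mid\sS)\ge I(\sN_j;U_j\mid\sS)=I(\sN_j;U_j)-I(\sS;U_j)\ge\theta I(\sS;U_j).
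\end{equation}

Let $m=\lceil2/\theta\rceil$ and $n>m$. Given $\sS=s$, any $m$ of the $\sW_j$ have the joint law
\[
\frac{P^{*(n-m)}(s-a_1-\dots-a_m)}{P^{*n}(s)}\prod_{i=1}^mP(a_i).
\]
Convolution powers of $P$ converge to the uniform law. So Lemma \ref{lem:near} applies for every $s$ once $n$ exceeds a threshold that depends only on $P$. Averaging over $s$ and over all $m$-subsets gives
\[
I(\sW;V\mid\sS)\ge\frac m{2n}\sum_jI(\sW_j;V\mid\sS)\overset{(\ref{sdpi})}{\ge}\frac1n\sum_jI(\sS;U_j)\overset{\text{(iii)}}{\ge}h-\frac1n\sum_jr_j-\delta.
\]
As $\sS$ is a function of both $\sW$ and $V$, we have $I(\sW;V)=h+I(\sW;V|\sS)$. Then (iv) becomes
\[
\frac{L_{Z_k}}L\ge2h+r_k-\frac1n\sum_{j\ne k}r_j-3\delta.
\]
The terms in $r$ cancel when we average over $k$. Hence $\max_kR_{Z_k}\ge2h$.

\subsection{Achievability}
The upper bound in (a) is Theorem \ref{thm:main} with all $r_k=\rho$.

For (b), we compress linearly as in \cite{KM,DDMP} and then run the scheme of \cite{Sun}. The random matrix argument in Lemma \ref{lem:scheme} gives a matrix $\mathbf A$ with $\lceil L(h+3\epsilon)\rceil$ rows such that $S_{-k}$ can be recovered from $\mathbf AS_{-k}$ with vanishing error. One matrix serves all $k$, since the $S_{-k}$ have the same law. With independent uniform vectors $N_k$ of that length, set
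\[
Z_k=\Big(N_k,\sum_{u\in[K]}N_u\Big),\qquad X_k=\mathbf AW_k+N_k,\qquad Y_k=\sum_{u\in[K]}X_u.
\]
User $k$ obtains $\mathbf AS_{-k}$ by subtracting $\sum_uN_u+\mathbf AW_k$ from $Y_k$. The uploads are independent of $W$, and $Y_k$ is a function of $(S_{[K]},Z_k)$, so both security conditions hold. The individual key rate tends to $2h$ as $\epsilon\to0$.

\section{Proof of Theorem \ref{thm:drop}}\label{pf:drop}
\subsection{Converse}
The bounds on the uploads, the replies and the total key follow from (\ref{easy}) and $r_j^*\ge H_j$. For the individual key, take $\cU=\{j,k\}$ in (\ref{fano}). This gives $H(W_j|T_k)\le L\delta$ for each $j\ne k$, and so
\[
I(W_{-k};T_k)\ge L\sum_{j\ne k}(H_j-\delta).
\]
By (\ref{key}), $R_{Z_k}\ge r_k^*+\sum_{j\ne k}H_j\ge\sum_jH_j$.

\subsection{Achievability}
Use the scheme of Lemma \ref{lem:scheme} with all $N_j=0$. Then $I_0=\sum_jH_j$, every user holds $Z_k=Z_\Sigma=(J,C)$, and User $k$ uploads the compression of $O_k=\sigma_J(W_k,C_k)$. For a surviving set $\cU$ and $k\in\cU$, the server sends
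\[
Y_k^\cU=\mathbf A_k^\cU\sum_{j\in\cU\setminus\{k\}}O_j,
\]
where $\mathbf A_k^\cU$ has $\lceil L(H_{\cU\setminus\{k\}}+3\epsilon)\rceil$ rows. On the event $\mathcal G$,
\[
Y_k^\cU=\mathbf A_k^\cU\sigma_J(S_{\cU\setminus\{k\}},0)+\mathbf A_k^\cU\sigma_J\Big(0,\sum_{j\in\cU\setminus\{k\}}C_j\Big).
\]
User $k$ knows the second term whatever $\cU$ is. Correctness and user security follow as they did from (\ref{reply}), for each of the finitely many pairs $(\cU,k)$. The uploads are those of Lemma \ref{lem:scheme}, so server security holds. Letting $\epsilon\to0$ gives the stated rates.

\section{Discussion}
For uniform inputs, one scheme minimizes communication and key size together. For other independent inputs this remains true with dropouts. Without dropouts, compression can make every individual key grow linearly with the number of users. Several questions remain.

{\bf The Remaining Gap:} We have not found the exact region without dropouts at intermediate upload rates. The gap is at most one key symbol in general, and exponentially small in $K$ under the assumptions of Theorem \ref{thm:large}(a). Since Theorem \ref{thm:large}(b) is attained by linear compression, an exact answer may need to combine it with the permutation scheme.

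{\bf Perfect Security:} The permutation scheme has vanishing leakage, and its security relies on the input statistics. The schemes of \cite{Sun} are perfectly secure for all inputs. Our converses apply to perfectly secure schemes, but we do not know whether such schemes can attain the rates of Theorems \ref{thm:min} and \ref{thm:drop} for general distributions.

{\bf Correlated Inputs:} Lemma \ref{lem:single} and the addition of the terms $\psi_j$ both use independence across users. With correlated inputs, each user's own input is side information about the others, and the upload problem becomes a distributed computation problem of K\"orner--Marton type \cite{KM}. We leave its key cost open.

\end{document}
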